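\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Lam}{\mathcal{L}}

\title{Inducing Equilibria in Networked Public Goods Games:\\
Gap-One Degree Sets in Near-Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal wants to edit a network at minimum cost so that, in some equilibrium of a public goods game on it, exactly a given set of agents invests. Kempe, Yu and Vorobeychik solved this problem in polynomial time when the numbers of investing neighbors that make an agent invest form an interval. When these sets may have gaps of length one, it becomes the weighted general factor problem, for which the best known reduction solves $O(n^2)$ weighted $f$-factor instances.

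For $n$ agents, at most $m\ge n$ editable pairs and integer costs up to $W$, we give a deterministic algorithm for the gap-one case that runs in time $O(m^2\operatorname{polylog}(nW))$. If the stretches $a,a+2,a+4,\ldots$ on which a degree set alternates have bounded length, the time is $O(mn\operatorname{polylog}(nW))$. Already in that case the problem is at least as hard as finding a minimum-weight directed cycle. The resulting cubic bound for dense instances therefore has the optimal exponent under the all-pairs shortest paths conjecture.
\end{abstract}

\section{Introduction}

A person who gets vaccinated or secures her computer pays the whole cost and shares the benefit with her contacts. Networked public goods games \cite{BK} model such decisions. Whether an agent invests depends on how many of her neighbors do, so a principal who can create and remove links can change the equilibria.

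Kempe, Yu and Vorobeychik \cite{KYV} asked for the cheapest modification after which a desired equilibrium exists. They summarized agent $i$ by her \emph{degree set} $D_i$, the numbers of investing neighbors at which she invests. Their main algorithmic theorem states that ``exactly the agents in $S$ invest'' can be induced optimally in polynomial time when utilities are sigmoid, which means that every $D_i$ is an interval. For arbitrary sets the problem is NP-hard.

The known tractable range extends to \emph{gap-one} sets, which never skip two consecutive values. However, the algorithms for this range are much slower than the single matching computation that suffices for intervals. We remove much of this overhead, and show that some of it is probably necessary.

A gap-one set splits into \emph{runs}, its maximal stretches of the form $a,a+2,\ldots,b$ with nothing in between. Let $\Lambda$ be the sum, over $i\in S$, of the size of the largest run of $D_i$. Let $m$ be the number of editable pairs, or $n$ if that is larger. Finite costs are integers at most $W$, and $\Ot$ hides factors polylogarithmic in $nW$.

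\begin{theorem}\label{thm:main}
Let $S\neq\emptyset$, and let every agent in $S$ have a gap-one degree set; the other degree sets are arbitrary. After the input has been read, a deterministic algorithm finds in time
\[
\Ot\bigl(m\cdot\min\{\Lambda,m\}\bigr)
\]
a cheapest modification under which exactly $S$ investing is an equilibrium, or reports that there is none.
\end{theorem}

If the runs have bounded size, for instance if each $D_i$ is a union of boundedly many intervals, the time is $\Ot(mn)$, and thus $\Ot(n^3)$. Theorem~\ref{thm:hard} shows that this exponent cannot be lowered unless all-pairs shortest paths (APSP) can be computed in truly subcubic time. Table~\ref{tab} lists the bounds.

\begin{table}[htb]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & degree sets & running time\\
\midrule
Kempe, Yu, Vorobeychik \cite{KYV} & intervals & one weighted matching instance\\
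Dudycz, Paluch \cite{DP} & gap-one & $O(mn^6\log W)$\\
\cite{SP} & gap-one & $O(n^2)$ weighted $f$-factor instances\\
Theorem~\ref{thm:main} & gap-one & $\Ot(m^2)$\\
Theorem~\ref{thm:main} & gap-one, bounded runs & $\Ot(mn)$\\
\bottomrule
\end{tabular}
\caption{Algorithms for minimum-cost modification.}\label{tab}
\end{table}

The algorithm has two parts. The first handles sets whose gaps all lie in one run. It charges a fee for degrees of the wrong parity and lowers the fee geometrically during a single execution of Edmonds' algorithm. Only blossoms whose accumulated dual value exceeds the fee can matter. These change slowly, so they need to be examined only $O(\log nW)$ times. The second part reduces arbitrary gap-one sets to $O(\log n)$ instances of the first kind, halving the number of violated agents each time.

\smallskip
\noindent\textbf{Related Work: }
Lov\'asz \cite{Lov} introduced general factors, and Cornu\'ejols \cite{Cor} gave a polynomial feasibility test for gap-one sets. Dudycz and Paluch \cite{DP} solved the weighted problem through a local optimality theorem, which Kobayashi \cite{Kob} reproved and generalized. We use that theorem in our analysis. Shao and \v{Z}ivn\'y \cite{SZ} obtained a strongly polynomial $O(n^6)$ algorithm for subcubic graphs by treating one vertex at a time, a viewpoint also taken in the proof of our Lemma~\ref{lem:halve}.

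The closest result is the recent reduction \cite{SP} to $O(n^2)$ weighted $f$-factor instances. Its bound would be of order $n^2m$ even with a linear-time $f$-factor algorithm; the algorithm of Duan, He and Zhang \cite{DHZ} for simple graphs takes $\Ot(mn^{2/3})$ per instance. That reduction is strongly polynomial and allows edge capacities. Our algorithm has neither feature.

Section~\ref{sec:fee} works with partitions of a graph into edges and prescribed odd sets. These were introduced by Cornu\'ejols, Hartvigsen and Pulleyblank \cite{CHP}, who showed that one odd set per factor-critical component suffices. Pap \cite{Pap} gave a primal--dual algorithm for a weighted version, and Szab\'o \cite{Sza} reduced degree sets whose gaps have equal parity to it. Our formulation and dual certificate follow this line. What we add is the fee schedule and the halving argument, which yield the running time.

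\section{Model}

\subsection{Binary Networked Public Goods Game}

We use the model of \cite{KYV}. The $n$ agents are the vertices of a simple graph. Agent $i$ chooses $x_i\in\{0,1\}$. If $z$ of her neighbors invest, she receives $g_i(x_i+z)-c_ix_i$, where $g_i$ is non-decreasing. Indifferent agents invest. Thus $i$ invests exactly when $z$ lies in
\[
D_i=\{z\in\{0,\ldots,n-1\}: g_i(z+1)-g_i(z)\ge c_i\}.
\]
A set $S$ of investors is an equilibrium if each $i\in S$ has a number of neighbors in $S$ that belongs to $D_i$, and no $i\notin S$ does.

\subsection{Network Modifications}

An initial graph $G'=(V,E')$ is given. Changing the status of a pair $e$ costs $\gamma_e\in\{0,\ldots,W\}\cup\{\infty\}$. The pair is \emph{editable} if $\gamma_e<\infty$.

\begin{definition}[Network Design for Degree Sets]
In \textsc{NDDS}$(=S)$, we are given $G'$, the editable pairs with their costs, the sets $D_i$ and a set $S$. We seek a cheapest set of changes after which $S$ is an equilibrium. \textsc{NDDS}(all) is the case $S=V$.
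\end{definition}

The budgeted version in \cite{KYV} is decided by comparing the optimum with the budget.

\subsection{Utility Functions and Induced Degrees}

Every set $D_i$ arises from some utility function, and intervals correspond to sigmoid ones \cite{KYV}. We write $[a,b]$ for an integer interval, $L_i=\min D_i$ and $R_i=\max D_i$. A \emph{gap} is an element of $[L_i,R_i]\setminus D_i$. The set is \emph{gap-one} if no two gaps are consecutive. So between two levels at which the marginal benefit covers the cost, it may fall short, but not twice in a row.

Cut a gap-one set between any two consecutive integers that it contains. The pieces are its runs. For example, the runs of $\{0,1,3,5,6,7\}$ are $\{0\},\{1,3,5\},\{6\},\{7\}$. The \emph{span} of a run $P$ is $[\min P,\max P]$. The spans partition $[L_i,R_i]$. For a run $P$ of $D_i$, the \emph{relaxed set} $D_i[P]\supseteq D_i$ is $[L_i,R_i]$ with only the gaps in the span of $P$ removed.

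\section{Hardness Results}

When all degree sets are singletons, \textsc{NDDS}(all) is a weighted $f$-factor problem and takes time $\Ot(n^{8/3})$ \cite{DHZ}. One further degree set changes this.

\begin{theorem}\label{thm:hard}
Finding a minimum-weight cycle in a loopless digraph with $N$ vertices, $M$ arcs and non-negative integer weights reduces in linear time to \textsc{NDDS}(all) with $3N+1$ agents and $M+3N$ editable pairs, where every degree set is a singleton or $\{0,1,3\}$.
\end{theorem}

\begin{proof}
For each vertex $v$, create agents $v^+,v^-$ with set $\{1\}$ and an agent $q_v$ with set $\{0,1,3\}$. Add an agent $r$ with set $\{N-1\}$. The initial graph is empty. Joining $q_v$ to $v^+$, $v^-$ or $r$ is free. For each arc $(u,v)$, joining $u^+$ to $v^-$ costs the weight of the arc. No other pair is editable.

Given a cycle and a vertex $z$ on it, add the pairs for its arcs. Join $r$ to all $q_v$ with $v\ne z$, and join $q_v$ to $v^+$ and $v^-$ for all $v$ off the cycle. This is a solution whose cost is the weight of the cycle.

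Conversely, in any solution $r$ misses exactly one agent $q_z$. Every other $q_v$ is joined to both or neither of $v^+,v^-$. The chosen arcs cover equally many plus and minus agents, so the same holds for $q_z$. Since degree $2$ is forbidden, $q_z$ is joined to neither. Hence the chosen arcs form disjoint directed cycles, one of which passes through $z$.
\end{proof}

All runs here have size at most two. By \cite{VW}, an $\Ot(n^{3-\varepsilon})$ algorithm for these instances would give a truly subcubic algorithm for APSP. By \cite{LVW}, the minimum-weight clique hypothesis also excludes time $O(n^2+mn^{1-\varepsilon})$ at every density $m=\Theta(n^{1+1/\ell})$, for integers $\ell\geq1$.

\section{Tractable Cases}

We treat \textsc{NDDS}(all) first and return to general $S$ in Section~\ref{sec:S}.

\subsection{Factors and Local Optimality}

In a loopless multigraph with edge weights $w$ and sets $D_i$, a \emph{factor} is an edge set $F$ with $d_F(i)\in D_i$ for every $i$. Factors of minimum weight are \emph{optimal}.

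Take the editable pairs as edges, with $w_e=\gamma_e$ for $e\notin E'$ and $w_e=-\gamma_e$ for $e\in E'$. Shift $D_i$ down by the number of non-editable edges of $G'$ at $i$, and intersect it with $[0,\deg i]$. If a set becomes empty, there is no solution. Otherwise the optimal factors correspond to the cheapest modifications. The sets remain gap-one and $\Lambda$ does not increase. We now have $n\le\Lambda\le 2m$, so it suffices to achieve time $\Ot(m\Lambda)$. Note that $m^{3/2}\le mn\le m\Lambda$.

To guarantee feasibility, add an agent $\omega$ that accepts every degree. Join it to each $i$ by $R_i$ parallel edges of weight $1+2\sum_e|w_e|$. There are still $O(m)$ edges. An optimal factor avoids the new edges if and only if the original instance is feasible.

For factors $F,F'$, let $\dist_i(F,F')$ be the number of boundaries between runs of $D_i$ that separate $d_F(i)$ from $d_{F'}(i)$.

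\begin{theorem}[Dudycz and Paluch \cite{DP}; see also \cite{Kob}]\label{thm:local}
Let all sets be gap-one and the weights rational. If a factor $F$ is not optimal, then some factor $F'$ of smaller weight satisfies $\sum_i\dist_i(F,F')\le2$.
\end{theorem}

Parallel edges cause no difficulty, since an edge can be subdivided by a vertex with set $\{0,2\}$.

\begin{lemma}\label{lem:source}
Let all sets be gap-one, with $D_s=\{0,1\}$. Let $F$ have minimum weight among the factors with degree $a$ at $s$. If there are factors with degree $1-a$ at $s$, then one of minimum weight among them, $F'$, satisfies $\sum_{i\ne s}\dist_i(F,F')\le1$.
\end{lemma}

\begin{proof}
Choose a rational $\varepsilon>0$ smaller than every positive difference between weights of factors. Add a common number to the edges at $s$ so that the best factors with degree $1-a$ are lighter than $F$ by exactly $\varepsilon$. Differences within each of the two classes are unchanged. The factor $F'$ given by Theorem~\ref{thm:local} must therefore have degree $1-a$ at $s$ and be best in its class. Finally, $\dist_s(F,F')=1$.
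\end{proof}

We also use the standard decomposition of $F\triangle X$ for two edge sets $F,X$. At each vertex, pair edges of $F\setminus X$ with edges of $X\setminus F$ as far as possible. This splits $F\triangle X$ into alternating trails. The \emph{difference graph} has one edge, possibly a loop, for each trail with unpaired ends. Its degree at $i$ is $|d_F(i)-d_X(i)|$. Flipping in $F$ the trails of a cycle of the difference graph moves each degree on the cycle by two towards $X$. Flipping them in $X$ has the opposite effect on the degrees and on the weight.

\subsection{The Matching Graph}

\paragraph{Construction.}
We use a sparse form of Tutte's gadget \cite{Tut}. Let each vertex $i$ of a multigraph have a range $[L_i,R_i]\subseteq[0,\deg i]$ and a \emph{base parity}. We build a graph $H$. Each edge $e$ becomes two \emph{ports}, one for each endpoint, joined by an edge of weight $w_e$. Matching this edge means selecting $e$. All other edges of $H$ have weight zero.

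For a vertex $i$ of degree $\delta$, take an acyclic network with $\delta$ inputs, $\delta$ outputs and size $O(\delta\log(2\delta))$, in which any $k$ inputs can be linked to any $k$ outputs by disjoint paths \cite{Ben}. Replace each network node $z$ by an edge $z^-z^+$, and each arc $(z,z')$ by an edge $z^+z'^-$. Attach the ports of $i$ to the minus copies of distinct inputs. Attach $\delta-L_i$ \emph{sockets} to the plus copies of distinct outputs. The network, together with a set of ports and a set of sockets, has a perfect matching exactly when the two sets have equal size. Necessity follows by counting minus and plus copies, and sufficiency from the disjoint paths.

Designate $R_i-L_i$ of the sockets as \emph{rays}. If $d$ edges at $i$ are selected, then the other $\delta-d$ ports can be matched through the network, covering all non-ray sockets, exactly when $d\in[L_i,R_i]$. In that case $d-L_i$ rays are left over.

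Finally, add a cycle, the \emph{core} of $i$, of length $\max\{3,R_i-L_i\}$ or one more. Choose the length so that adding $d-L_i$ to it gives an even number exactly when $d$ has base parity. Join each ray to both ends of its own core edge. The core together with any set of rays then has a Hamiltonian cycle of weight zero.

Perfect matchings of $H$ thus yield precisely the edge sets whose degrees lie in the ranges and have base parity, with the same weight. The size $|H|$ is near-linear in that of the multigraph.

\paragraph{Edmonds' algorithm.}
A \emph{state} consists of a matching $M$, a laminar family $\Lam$ of odd node sets containing all singletons, and numbers $y_T$ for $T\in\Lam$. Non-singleton members are \emph{blossoms} and have $y_T\ge0$. The \emph{slack} of an edge $e$ is $w_e$ minus the sum of $y_T$ over the sets $T$ that $e$ leaves. All slacks are non-negative, and those in $M$ are zero.

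The children of each blossom $A$ are linked in an odd cycle by edges of slack zero. For each $s\in A$, these cycles recursively give a perfect matching $N_{A,s}$ of $A-s$. It leaves a member $T\subseteq A$ once if $s\notin T$, and not at all if $s\in T$. Hence
\begin{equation}\label{eq:N}
w(N_{A,s})=\sum_{T\subseteq A-s}y_T .
\end{equation}
In a state, the restriction of $M$ to each blossom $A$ is one of the $N_{A,s}$. Sums over $T$ always range over $\Lam$. We use two known facts.

\begin{description}
\item[(E1)] Edmonds' algorithm \cite{Edm} can be started in any state and stopped at any time. As its clock advances, it changes $y_T$ only for maximal $T$, at rate $1$, $0$ or $-1$. The rate is $1$ if $T$ contains an exposed node. It inserts or deletes only maximal blossoms with $y_T=0$. It changes $M$ only by augmentations, which keep matched nodes matched. The work between augmentations is $O(|H|\log|H|)$ \cite{GMG}. If not stopped, it finds a minimum-weight perfect matching or detects that none exists.
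\item[(E2)] If the weights are integers and a perfect matching exists, then a state with $M$ perfect, and with half-integral $y$ polynomially bounded in $|H|$ and the weights, can be found in time $\Ot(|H|^{3/2})$ \cite{GT}.
\end{description}

We always start (E1) with even weights, integral $y$, and the same value of $\sum_{T\ni s}y_T$ at all exposed nodes $s$. As usual, all numbers then stay integral.

\begin{lemma}\label{lem:query}
Suppose that every degree set in a multigraph of size $\mu$ is a single run, and that an optimal factor $F$ is given. A \emph{query} replaces the sets of at most two vertices by exact degrees, which differ from $d_F$ by $t\ge1$ in total, and asks for an optimal factor, if there is one. After preprocessing in time $\Ot(\mu^{3/2})$, each query can be answered in time $\Ot(t\mu)$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of queried vertices, and let $X$ be an optimal answer with $|X\triangle F|$ minimum. The difference graph has no cycle avoiding $Z$. Indeed, flipping such a cycle in $F$ gives a factor and so does not lower the weight. Flipping it in $X$ would then give an optimal answer closer to $F$. All vertices outside $Z$ have even degree in the difference graph. Since they induce a forest, the edges at any one of them extend to paths that enter $Z$ by distinct edges. Therefore $|d_X(i)-d_F(i)|\le t$ for all $i$.

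For each power of two $b\le4\mu$, restrict every set to within $b$ of $d_F(i)$. Build $H$ with these ranges and with the parities of $d_F$, and apply (E2). For a query, take a copy of the state for the smallest $b\ge t$. To give $i\in Z$ the exact degree $d\in[0,\deg i]$, delete its core and rays, and add or delete sockets until $\deg i-d$ remain. This affects $O(b)$ nodes. We simulate the deletion of a node by attaching a new leaf to it, so nodes are only added. Giving the new nodes a sufficiently negative common value of $y$ yields a state with $O(b)$ exposed nodes. Now (E1) finishes in time $\Ot(b\mu)$.
\end{proof}

\subsection{Tractability of Relaxed Degree Sets}\label{sec:fee}

\begin{theorem}\label{thm:relaxed}
For any choice of runs $P_i$ of $D_i$, an optimal factor for the sets $D_i[P_i]$ can be found in time $\Ot(m\Lambda)$.
\end{theorem}

Build $H$ with the ranges $[L_i,R_i]$. The base parity of $i\ne\omega$ is that of $P_i$, and the base parity of $\omega$ makes the sum of all base parities even. The edges at $\omega$ ensure that $H$ has a perfect matching. Every degree of base parity in $[L_i,R_i]$ belongs to $D_i[P_i]$.

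To represent the other degrees, define a \emph{block} to be the core of some $i$ together with $k$ of its rays, where $L_i+k\in D_i[P_i]$ does not have base parity. A block is an odd set with a Hamiltonian cycle of weight zero. A \emph{cover} $X$ of a node set is a partition of it into edges and blocks, and $w(X)$ is the weight of its edges. Covers of $V(H)$ yield exactly the factors for the sets $D_i[P_i]$, with the same weight. For a \emph{fee} $\theta\ge0$, let $w_\theta(X)$ be $w(X)$ plus $\theta$ for each block.

Fix a state. A set \emph{splits} an edge or block if it contains some but not all of its nodes. Every family $X$ of disjoint edges and blocks satisfies
\begin{equation}\label{eq:split}
w(X)\ \ge\sum_{T\text{ splits a part of }X}y_T .
\end{equation}
To see this, add the slack inequalities with coefficient $1$ on the edges of $X$ and $1/2$ on a Hamiltonian cycle of each block. A covered singleton gets coefficient exactly $1$, and any other splitting set gets at least $1$.

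For a blossom $A$, let $\sigma(A)$ be the least weight of a cover of $A$ with exactly one block, or $\infty$ if there is none. Define its \emph{depth} and its \emph{reduced cost} by
\[
\dep(A)=\sum_{T\supseteq A}y_T,\qquad
\rho(A)=\sigma(A)-\sum_{T\subsetneq A}y_T-\dep(A).
\]

Let $H_A$ arise from $H[A]$ by replacing each core contained in $A$ with a single \emph{hub}, joined once to each of its rays in $A$. Covers of $A$ correspond, with equal weight, to the edge sets of $H_A$ that have degree $1$ at non-hubs and, at the hub of $i$, a degree $k$ with $L_i+k\in D_i[P_i]$. Call $k$ \emph{regular} if $L_i+k$ has base parity. The blocks sit at the hubs of irregular degree. Since $H[A]$ is connected and no two cores are adjacent, $H_A$ has a non-hub $s$ unless $A$ is a single core. Covers of $A-s$ are described in the same way, with degree $0$ at $s$.

\begin{lemma}\label{lem:kernel}
Let $A$ be a blossom.
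\begin{enumerate}
\item[(a)] Every blossom $A'\subseteq A$ satisfies $\rho(A)\le\rho(A')$.
\item[(b)] If $\sigma(A)<\infty$, there is a blossom $K\subseteq A$, called a \emph{kernel} of $A$, with $\rho(A)=\rho(K)\ge-\dep(K)$.
\item[(c)] For a family of disjoint blossoms, the values $\sigma$, kernels, and optimal one-block covers of the kernels can be computed in total time $\Ot(m\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum of $y$-values subtracted in $\rho(A)$ exceeds the one subtracted in $\rho(A')$ by $\sum_{T\subseteq A\setminus A'}y_T$. For $s\in A'$, the matching $N_{A,s}$ matches $A\setminus A'$ perfectly at exactly this weight. Adding these edges to a cover of $A'$ proves (a).

For (b), let $X$ attain $\sigma(A)$. Let $K\subseteq A$ be a smallest member of $\Lam$ that is a union of parts of $X$. Being odd, $K$ contains the block. Let $X_K$ consist of the parts inside $K$. Every $T\subsetneq K$ splits a part of $X_K$, and every $T\subseteq A\setminus K$ splits an edge of $X\setminus X_K$. By \eqref{eq:split},
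\[
w(X_K)\ge\sum_{T\subsetneq K}y_T,\qquad
w(X\setminus X_K)\ge\sum_{T\subseteq A\setminus K}y_T .
\]
The second inequality gives $\rho(A)\ge\rho(K)+w(X_K)-\sigma(K)$. By (a), it follows that $\rho(A)=\rho(K)$ and $w(X_K)=\sigma(K)$. The first inequality now gives $\rho(K)\ge-\dep(K)$.

For (c), it suffices to find $X$. The case of a single core is trivial, so fix a non-hub $s$. In $H_A$, allow degree $0$ at $s$, degree $1$ at the other non-hubs, and all regular degrees at hubs. Each of these sets is one run. By \eqref{eq:N} and \eqref{eq:split}, $N_{A,s}$ gives an optimal factor $F$. For a hub with degree $k_0$ in $F$ and an irregular $k$, let $f(k)$ be the value of the query that prescribes degree $1$ at $s$ and degree $k$ at this hub.

We claim that $f(k-2)\le f(k)$ for $k\ge k_0+3$. In the difference graph of $F$ and an answer for $k$, only $s$ and the hub have odd degree, and $s$ has degree one. After a path between them is removed, all degrees are even and the hub still has edges. So it lies on a cycle avoiding $s$. Flipping this cycle in $F$ does not lower the weight. Flipping it in the answer therefore proves the claim. Symmetrically, $f(k+2)\le f(k)$ for $k\le k_0-3$.

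Thus at the hub of $i$ we need only query the nearest irregular $k$ with $L_i+k\in D_i[P_i]$ on each side of $k_0$. These lie within $2|P_i|$ of $k_0$. By Lemma~\ref{lem:query}, the total time over disjoint blossoms is $\Ot(m^{3/2}+m\sum_i|P_i|)=\Ot(m\Lambda)$.
\end{proof}

Although $\rho$ concerns covers with one block, it controls all covers.

\begin{lemma}\label{lem:certificate}
If $\rho(A)\ge-\theta$ for every blossom $A$, then every cover $X$ of a set $U\subseteq V(H)$ satisfies $w_\theta(X)\ge\sum_{T\subseteq U}y_T$.
\end{lemma}

\begin{proof}
We use induction on $|U|$. First suppose that $U$ is not a blossom. Apply the induction hypothesis to the maximal blossoms that are unions of parts of $X$. Every $T\subseteq U$ not contained in one of them splits one of the remaining parts. Applying \eqref{eq:split} to these parts completes this case.

Now let $U=A$ be a blossom, and let $X$ minimize $w_\theta$. It suffices to show that the minimum is attained with one block, since then
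\[
w_\theta(X)=\sigma(A)+\theta\ \ge\ \sum_{T\subsetneq A}y_T+\dep(A)\ \ge\ \sum_{T\subseteq A}y_T .
\]
Suppose that $X$ has several blocks. Then $H_A$ has a non-hub $s$. By induction and \eqref{eq:N}, $N=N_{A,s}$ minimizes $w_\theta$ among all covers of $A-s$.

Define a factor problem on $H_A$. The node $s$ has set $\{0,1\}$ and the other non-hubs have $\{1\}$. A hub with degrees $k_N$ in $N$ and $k_X$ in $X$ is allowed $k_X$ and the regular degrees from $k_N$ to $k_X$. These sets are gap-one. If $k_X$ is irregular, charge the hub
\[
\theta\,\frac{k-k_N}{k_X-k_N}
\]
for having degree $k$. Up to a constant, these charges are edge weights. They are non-negative on the allowed degrees and equal $\theta$ at $k_X$. So the charged weight of a factor is at least $w_\theta$ of the corresponding cover, with equality for $N$ and $X$.

In particular, $N$ is best among the factors with degree $0$ at $s$. Lemma~\ref{lem:source} gives a factor with degree $1$ at $s$ and charged weight at most $w_\theta(X)$, in which at most one hub has changed its run. Its cover has at most one block, and exactly one because $|A|$ is odd.
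\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
Compute a state with a perfect matching by (E2). Multiply $w$ and $y$ by $2n+4$. Let $\theta$ be the largest depth of a blossom, or $2$ if that is larger. While $\theta>2$, perform the following \emph{stage}, with $\tau=\lfloor\theta/3\rfloor$.

\begin{enumerate}
\item Take the blossoms that are maximal among those of depth greater than $\tau$. For each such $A$ with $\sigma(A)<\infty$, compute a kernel $K$ and an optimal one-block cover of $K$, and pick $s\in K$.
\item Attach two new leaves, called \emph{probes}, to each such $s$ by edges of weight $\sigma(K)-w(N_{K,s})$. Give each probe $p$ the value $y_p=-\theta$.
\item Run Edmonds' algorithm for $\tau$ units of clock time.
\item Delete the exposed probes, and replace $\theta$ by $\theta'=\theta-\tau$.
\end{enumerate}

Leaves never belong to blossoms, and all nodes of $H$ stay matched. While $K$ is a blossom, \eqref{eq:N} shows that the slack of the edge to its probe $p$ is
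\begin{equation}\label{eq:probe}
\rho(K)-y_p .
\end{equation}

By (E1), depths change at rate at most $1$, and a blossom has depth zero when it is created or deleted. While a blossom exists, its proper subsets in $\Lam$ keep their values of $y$. Hence the blossoms chosen in Step~1 survive the stage, and $\rho(A)=\rho(K)$ holds throughout it. Likewise, $\rho(K)\ge-\dep(K)$ holds for as long as $K$ exists.

\emph{Between stages, $\rho\ge-\theta$ for all blossoms.}
Initially this follows from Lemma~\ref{lem:kernel}(b). Assume it at the start of a stage. By \eqref{eq:probe}, Step~2 produces a valid state. Of the two probes of a kernel $K$, at least one stays exposed, and it ends with value $-\theta'$. Its slack is non-negative, so at the end $\rho(A)=\rho(K)\ge-\theta'$ for every $A$ that received probes.

Now suppose that some blossom ends with $\rho<-\theta'$. By Lemma~\ref{lem:kernel}(b), it has a kernel $K'$ with $\rho(K')<-\theta'$ and $\dep(K')>\theta'\ge2\tau$. So $K'$ already existed at the start of the stage, with depth greater than $\tau$. It lies in one of the blossoms $A$ of Step~1. Lemma~\ref{lem:kernel}(a) gives $\sigma(A)<\infty$ and $\rho(A)<-\theta'$, a contradiction.

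\emph{The kernel of a matched probe is never deleted.}
A probe starts at $y_p=-\theta$, and $y_p$ grows at rate at most $1$. Thus $y_p\le-\theta$ after every stage, for the current fee $\theta$. If $p$ is matched at the end of its own stage, then \eqref{eq:probe} is zero, so
\[
\dep(K)\ge-\rho(K)=-y_p\ge\theta' .
\]
Only $\theta'-2$ units of clock time remain, so $K$ survives. At most one edge of $M$ leaves any blossom. The kernels of matched probes are therefore disjoint. Each contains a core, so at most $n+1$ probes are ever matched.

\emph{The output.}
At the end $\theta=2$. For each matched probe, replace its edge and the matching $N_{K,s}$ by the stored cover of $K$. This preserves the weight and gives a cover $X$ of $V(H)$ with one block per probe. The matching $M$ has zero slack and leaves every member of $\Lam$ exactly once. Therefore
\[
w_2(X)=\sum_{T\subseteq V(H)}y_T+\sum_{p}(y_p+2)\ \le\sum_{T\subseteq V(H)}y_T .
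\]
By Lemma~\ref{lem:certificate}, $X$ minimizes $w_2$. The fees of any cover total at most $2(n+1)$, while weights are multiples of $2n+4$. Hence $X$ also minimizes $w$.

There are $O(\log nW)$ stages. Step~1 takes time $\Ot(m\Lambda)$ by Lemma~\ref{lem:kernel}(c). Each augmentation matches two probes, so all executions of Step~3 together take time $\Ot(mn)$.
\end{proof}

\subsection{Tractability of NDDS(all) for Gap-One Sets}

Choose arbitrary runs $P_i$, and compute an optimal factor $F$ for the sets $D_i[P_i]$. Agent $i$ is \emph{violated} if $d_F(i)\notin D_i$. If nobody is violated, then $F$ is optimal for the sets $D_i$, being optimal for a relaxation. Otherwise we revise the runs.

The \emph{offset} of an agent is the distance from her degree to the span of her chosen run. A violated agent has offset at least $2$. Call $i$ \emph{held} if her offset is $1$, $|P_i|\ge2$, and there is an edge set lighter than $F$ in which
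\begin{itemize}
\item the degree of $i$ is the gap of $D_i[P_i]$ nearest to $d_F(i)$, and
\item every other agent $j$ stays in the run of $D_j[P_j]$ that contains $d_F(j)$.
\end{itemize}
Each such test is a query with $t=2$ on one common instance. By Lemma~\ref{lem:query}, all held agents are found in time $\Ot(mn)$.

A \emph{round} sets $P_i'=P_i$ for held agents. For every other agent, $P'_i$ is the run of $D_i$ whose span contains $d_F(i)$. The round then uses Theorem~\ref{thm:relaxed} to compute an optimal factor $F'$ for the sets $D_i[P'_i]$, breaking ties in favor of small $|F'\triangle F|$. With $\mu$ edges, this is done by using the weights $(\mu+1)w_e-1$ on $F$ and $(\mu+1)w_e+1$ elsewhere. Each round starts again from the original $w$.

\begin{lemma}\label{lem:halve}
If $k$ agents are violated in $F$, then at most $k/2$ are violated in $F'$.
\end{lemma}

\begin{proof}
To \emph{free} an agent is to give her the set $[L_i,R_i]$. Let $I_0$ be the instance in which the violated agents are freed and every other agent has $D_i[P'_i]$.

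\emph{$F$ is optimal for $I_0$.}
Start from the old relaxed instance, and free the set $Z$ of all agents who have positive offset and are not held. The resulting sets contain those of $I_0$, and $F$ is feasible for $I_0$. So it suffices to show that $F$ is still optimal after $Z$ is freed. If it is not, take a lighter factor from Theorem~\ref{thm:local}. This factor is infeasible for the old instance, so some $i\in Z$ has moved to a gap of $D_i[P_i]$. That move uses both units of distance. Hence $i$ had offset $1$ and moved to the nearest gap, the other agents in $Z$ kept their degrees, and everybody else stayed in her run. Then $i$ is held, a contradiction.

Under the tie-breaking weights, $F$ is the unique optimum of $I_0$. For the analysis only, perturb these weights so that all edge sets have different weights, strict comparisons are preserved, and $F'$ remains optimal. From now on, offsets refer to the runs $P'_i$.

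\emph{Restricting one agent.}
Let $J$ be any instance in which each agent $i$ is freed or has $D_i[P'_i]$. Let $J'$ arise by giving one freed agent $u$ the set $D_u[P'_u]$. Let $X$ and $X'$ be their optima. We claim:
\begin{quote}
$(\ast)$ From $X$ to $X'$, the absolute changes of all offsets sum to at most $1$, and the degree of an agent who remains freed changes by at most $1$.
\end{quote}
If $X$ is feasible for $J'$, then $X'=X$. Otherwise $g=d_X(u)$ is a gap of $D_u[P_u']$. Attach to $u$ a leaf $s$ with set $\{0,1\}$, by an edge $e$ of weight zero.

If $d_{X'}(u)>g$, give $u$ the set $\{d\in D_u[P'_u]:d>g\}$. Then $X+e$ is the best factor containing $e$, and $X'$ is the best factor avoiding it. If $d_{X'}(u)<g$, give $u$ the set $\{d+1:d\in D_u[P'_u],\,d<g\}$. Then $X$ is the best factor avoiding $e$, and $X'+e$ is the best factor containing it.

In both cases Lemma~\ref{lem:source} shows that the agents cross at most one boundary between runs in total. Every unit change of an offset crosses such a boundary. So does every unit change in the degree of a freed agent. This proves $(\ast)$.

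\emph{Counting.}
Restrict the $k$ violated agents one at a time. This gives instances $I_0,\ldots,I_k$ with optima $F=F_0,\ldots,F_k=F'$. By $(\ast)$, the total variation of all offsets along this sequence is at most $k$. It remains to show that each agent $i$ violated in $F'$ contributes at least $2$.

Her final offset is at least $2$. If she is not held, her initial offset is $0$ and we are done. So let her be held, and suppose that she contributes only $1$. Then her offset passes from $1$ to $2$ and is never $0$.

Let $J_t$ be $I_t$ with $i$ freed, and let $X_t$ be its optimum. The edge set showing that $i$ is held is feasible for $J_0$ and lighter than $F_0$. Thus $d_{X_0}(i)$ is a gap of $D_i[P'_i]$. By $(\ast)$, $d_{X_t}(i)$ changes by at most $1$ in each step. At its first change it would enter $P'_i$. Then $X_t$ would be feasible for $I_t$ and equal to $F_t$, giving $i$ offset $0$. So it never changes, and $X_k$ is lighter than $F_k$.

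Apply Theorem~\ref{thm:local} to $F_k$ in $J_k$. We get a lighter factor in which the degree of $i$ has moved by at most $2$. Her offset in $F_k$ is $2$, so every gap of $D_i[P'_i]$ is at least $3$ away. The lighter factor is therefore feasible for $I_k$, which contradicts the optimality of $F_k$.
\end{proof}

The agent $\omega$ is never violated. After at most $\lfloor\log_2 n\rfloor+1$ rounds, no violated agent is left. Each round takes time $\Ot(m\Lambda)$. This proves Theorem~\ref{thm:main} for $S=V$.

\subsection{Tractability of NDDS$(=S)$}\label{sec:S}

As observed in \cite{KYV}, the problem separates. Pairs inside $S$ affect only the agents in $S$, and they form an instance of \textsc{NDDS}(all). Pairs outside $S$ affect nobody. A pair between $S$ and an agent $i\notin S$ affects only $i$.

For each $i\notin S$, sort by cost the editable pairs joining her to $S$. The cheapest way to reach a given number of neighbors in $S$ adds the cheapest missing pairs or removes the cheapest present ones. Prefix sums give the cost of every reachable number, and we choose the best one outside $D_i$, if there is one. This takes time $\Ot(m)$ in total and needs no assumption on $D_i$. The proof of Theorem~\ref{thm:main} is complete.

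\section{Conclusion}

For gap-one degree sets and integer costs, a prescribed equilibrium can be induced optimally in time near-quadratic in the number of editable pairs. With bounded runs the time is $\Ot(mn)$, which matches the conditional lower bounds for minimum-weight cycles. The algorithm applies unchanged to the weighted general factor problem on simple graphs with gap-one sets.

Two questions remain. For dense instances with long runs, our upper bound is $\Ot(n^4)$ and the conditional lower bound is cubic. The difference comes entirely from the queries in Lemma~\ref{lem:kernel}(c). There are only $\Ot(n)$ of them, so an almost-linear algorithm for weighted perfect matching would close it. We also do not know whether our bounds can be made independent of $W$.

\begin{thebibliography}{99}\small
\bibitem{Ben} V.~E. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.
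\bibitem{BK} Y.~Bramoull\'e and R.~Kranton. Public goods in networks. \emph{J. Economic Theory} 135, 2007.
\bibitem{Cor} G.~Cornu\'ejols. General factors of graphs. \emph{J. Combin. Theory B} 45, 1988.
\bibitem{CHP} G.~Cornu\'ejols, D.~Hartvigsen and W.~Pulleyblank. Packing subgraphs in a graph. \emph{Oper. Res. Letters} 1, 1982.
\bibitem{DHZ} R.~Duan, H.~He and T.~Zhang. A scaling algorithm for weighted $f$-factors in general graphs. arXiv:2003.07589.
\bibitem{DP} S.~Dudycz and K.~Paluch. Optimal general matchings. arXiv:1706.07418, version 3, 2021.
\bibitem{Edm} J.~Edmonds. Maximum matching and a polyhedron with 0,1-vertices. \emph{J. Res. Nat. Bur. Standards} 69B, 1965.
\bibitem{GT} H.~N. Gabow and R.~E. Tarjan. Faster scaling algorithms for general graph-matching problems. \emph{J. ACM} 38, 1991.
\bibitem{GMG} Z.~Galil, S.~Micali and H.~N. Gabow. An $O(EV\log V)$ algorithm for finding a maximal weighted matching in general graphs. \emph{SIAM J. Comput.} 15, 1986.
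\bibitem{KYV} D.~Kempe, S.~Yu and Y.~Vorobeychik. Inducing equilibria in networked public goods games through network structure modification. AAMAS 2020. arXiv:2002.10627.
\bibitem{Kob} Y.~Kobayashi. Optimal general factor problem and jump system intersection. IPCO 2023. arXiv:2209.00779.
\bibitem{LVW} A.~Lincoln, V.~Vassilevska Williams and R.~Williams. Tight hardness for shortest cycles and paths in sparse graphs. SODA 2018.
\bibitem{Lov} L.~Lov\'asz. The factorization of graphs II. \emph{Acta Math. Acad. Sci. Hungar.} 23, 1972.
\bibitem{Pap} G.~Pap. A TDI description of restricted 2-matching polytopes. IPCO 2004.
\bibitem{SZ} S.~Shao and S.~\v{Z}ivn\'y. Real-weighted general factors on subcubic graphs. arXiv:2301.11761.
\bibitem{SP} \emph{Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection}. arXiv:2612.45404.
\bibitem{Sza} J.~Szab\'o. Good characterizations for some degree constrained subgraphs. \emph{J. Combin. Theory B} 99, 2009.
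\bibitem{Tut} W.~T. Tutte. A short proof of the factor theorem for finite graphs. \emph{Canad. J. Math.} 6, 1954.
\bibitem{VW} V.~Vassilevska Williams and R.~Williams. Subcubic equivalences between path, matrix, and triangle problems. \emph{J. ACM} 65, 2018.
\end{thebibliography}

\end{document}
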